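# Online Constrained Meta-Learning: A Fourth-Root Law for Learning the Best Meta-Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained meta-learning adapts one meta-parameter to each task by solving a regularized problem with hard constraints. The resulting meta-objective is non-convex, and the existing guarantee for learning its minimizer from $T$ tasks in dimension $d$ has order $d^{3/2}/\sqrt T$. This paper determines the true exponents. With $m$ linear constraints, a constant Slater margin and $n$ samples per task, the minimax task-averaged optimality gap is
$$\frac1{\sqrt n}\left(S+\frac{\min\{m^2,d,T\}^{1/4}}{\sqrt T}\right),$$
up to logarithmic factors and an arbitrarily small power in the lower bound. Here $S$ measures the distance between the task optima and the projections of one shared parameter onto the feasible sets. It can vanish even when these sets are disjoint. The fourth-root upper bound exploits the monotonicity of constrained adaptation, and it also holds for convex expectation constraints on linear predictors. The lower bound shows that projection onto a polyhedron can decode a Reed–Muller code.

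## 1 Introduction

Meta-learning uses earlier tasks to choose a prior for the next one. For unconstrained convex tasks, the prior can be a bias vector, and the number of tasks needed to learn a useful bias does not depend on the dimension [2, 3, 4].

Xu and Zhu [1] extended this framework to tasks with hard constraints. Their method adapts a meta-parameter by constrained regularized risk minimization and updates it by Follow-the-Perturbed-Leader (FTPL). Two questions remain.

First, how many tasks are needed to do as well as the best meta-parameter? The analysis in [1] treats the meta-objective as an arbitrary Lipschitz function, and so inherits the average regret $\mathcal O(d^{3/2}/\sqrt T)$ of [7]. This is informative only after about $d^3$ tasks.

Second, what can be transferred when the constraints differ? The bound in [1] requires the constrained optima to be close together. A robot that reproduces one motion among different obstacles faces closely related tasks, yet the obstacles can push their optima far apart.

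**Main contribution.** We answer both questions for convex tasks.

(i) For linear predictors, we compete with the best meta-parameter at the rate $\tilde{\mathcal O}(\min\{d,T\}^{1/4}/\sqrt{nT})$, using an offline optimization oracle. The number of constraints and constraint samples enters only logarithmically (Theorem 1). The same result bounds the optimality gap by a dissimilarity that discounts the displacement caused by the constraints.

(ii) For linear predictors, the algorithm of [1] itself has average regret $\tilde{\mathcal O}(d^{1/4}/\sqrt T)$ once its perturbation is made Gaussian (Theorem 2).

(iii) These exponents are optimal for every learner, even on i.i.d. tasks that one meta-parameter solves exactly (Theorem 3).

Thus, up to the factors mentioned above, reducing the single-task error $1/\sqrt n$ by a factor $\varepsilon$ takes
$$T\approx\min\{m,\ \sqrt d,\ \varepsilon^{-2}\}\cdot\varepsilon^{-2}$$
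tasks when $S=0$. The corresponding number is $\varepsilon^{-2}$ without constraints and $d\varepsilon^{-2}$ under arbitrary convex constraints.

Table 1: Cost of not knowing the best meta-parameter, for linear predictors, $m$ linear constraints and constant $n$. Logarithms are omitted.

| Method | Upper bound | Optimal for all $m,d,T$ |
|---|---|---|
| FTPL [1, 7] | $d^{3/2}/\sqrt T$ | × |
| Exponential weights [9] | $\sqrt{d/T}$ | × |
| Vector contraction, i.i.d. tasks [10] | $\sqrt{m/T}$ | × |
| This paper | $\min\{m^2,d,T\}^{1/4}/\sqrt T$ | ✓ (in the exponents) |

**Related works.** Papers [2, 3, 4] bound the risk by the spread of the task optima, and [5] does so for safe reinforcement learning. Oracle-based non-convex online learning is studied in [6, 7, 8]. Fourth-root rates also occur in the uniform convergence of Moreau envelope gradients [11]. There the proximal map belongs to the averaged loss, whereas here every task has its own.

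Our proofs use several existing ideas. Gaussian FTPL is analyzed by smoothing for linear losses in [12], and is applied to smoothed online learning in [14]. Combining a soft maximum with Gaussian integration by parts follows [13]. The within-task learner is coin betting [15], used for meta-learning in [4], with a treatment of constraints similar to [16]. The link between locally decodable codes and failures of uniform convergence is due to Briët, Dvir and Gopi [17]. Feldman [18] builds hard convex functions from packings of the sphere, and line decoding of Reed–Muller codes is classical [19]. The new steps are to control non-convex stability by a monotone map with a narrow range, and to implement local decoding by a strictly feasible projection.

**Notations.** The Euclidean unit ball of $\mathbb R^d$ is $\mathbb B$, and $q=\min\{d,T\}$. The vector $\xi$ is standard Gaussian. The Gaussian width of a set $V$ is $w(V)=\mathbb E\sup_{v\in V}\langle\xi,v\rangle$. The convex conjugate of $H$ is $H^*$.

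## 2 Problem Formulation

### 2.1 Constrained tasks revealed in sequence

We normalize so that meta-parameters lie in $\mathbb B$ and models lie in $\Theta=4\mathbb B$. Task $t$ is to minimize $F_t$ over $\mathcal K_t$, where
$$F_t(\theta)=\mathbb E_{z\sim\mathcal D_t}[\ell(\theta,z)],\qquad \mathcal K_t=\{\theta\in\Theta: G_{i,t}(\theta)\le0,\ i=1,\dots,m\}.\tag{1}$$
Let $\Theta_t^*$ be its solution set, $F_t^*$ its optimal value, and $\Pi_t$ the projection onto $\mathcal K_t$.

At round $t$, the agent receives the functions $G_{i,t}$, a training objective $\hat F_t$ (possibly zero), and $n$ fresh i.i.d. samples $z_{t,1},\dots,z_{t,n}$ from $\mathcal D_t$. The sequence $(G_{\cdot,t},\hat F_t,\mathcal D_t)$ is arbitrary but fixed in advance. For $\lambda\in[1,\infty]$, the adaptation rule of [1] is
$$\mathcal A_t(\phi)=\operatorname*{argmin}_{\theta\in\mathcal K_t}\ \tfrac1\lambda\hat F_t(\theta)+\tfrac12\|\theta-\phi\|^2.\tag{2}$$
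If $\lambda=\infty$ or $\hat F_t=0$, then $\mathcal A_t=\Pi_t$.

In [1], $\hat F_t$ and $G_{i,t}$ are averages over training data. Our upper bounds then hold conditionally on those data.

### 2.2 Metrics

The task-averaged optimality gap (TAOG) of the deployed models is
$$\bar R_T=\frac1T\sum_{t=1}^T\big(F_t(\theta_t)-F_t^*\big).$$
Our algorithms always deploy $\theta_t\in\mathcal K_t$. Hence known constraints are never violated. A constraint estimated from samples is violated by at most its uniform estimation error on $\Theta$.

For a rule that chooses $\phi_t$ before task $t$ is revealed and deploys $\mathcal A_t(\phi_t)$, we also consider the meta-regret
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathcal L_t(\phi_t)-\min_{\phi\in\mathbb B}\sum_{t=1}^T\mathcal L_t(\phi),\qquad \mathcal L_t(\phi)=\frac1n\sum_{j=1}^n\ell(\mathcal A_t(\phi),z_{t,j}).$$

### 2.3 Projected task dissimilarity

Define
$$\mathcal S^\Pi=\min_{\phi\in\mathbb B}\frac1T\sum_{t=1}^T\operatorname{dist}(\Pi_t\phi,\Theta_t^*).$$
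The dissimilarity in [1] is $\mathcal S^*=\min_\phi(\frac1{2T}\sum_t\|\theta_t^*-\phi\|^2)^{1/2}$, with $\theta_t^*\in\Theta_t^*$. Projections are nonexpansive, so $\mathcal S^\Pi\le\sqrt2\,\mathcal S^*$ when these optima lie in $\mathbb B$. No converse holds. If $F_t(\theta)=\|\theta-\phi^*\|$ with $\phi^*\in\mathbb B$, then $\mathcal S^\Pi=0$ for all feasible sets.

## 3 Online Constrained Meta-Learning Algorithm

The adapted model is the meta-parameter minus a displacement. We learn the two parts separately, combine them into a starting point $c_t$, and refine $c_t$ on the fresh samples.

### 3.1 The displacement map

Let $H_t$ equal $\hat F_t/\lambda$ on $\mathcal K_t$ and $+\infty$ elsewhere. For a compact convex set $\mathcal U_t$, specified in Section 4, define
$$r_t(x)=\operatorname*{argmin}_{u\in\mathcal U_t}\ H_t^*(u)+\tfrac12\|u-x\|^2,\qquad x\in\mathbb R^d.\tag{3}$$
Proposition 1 shows that $r_t(\phi)=\phi-\mathcal A_t(\phi)$ on $\mathbb B$. Formula (3) extends this displacement to $\mathbb R^d$ while keeping its range small.

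### 3.2 Task-specific adaptation

Extend the loss by $\tilde\ell_t(y,z)=\min_{u\in\mathcal K_t}\{\ell(u,z)+\|y-u\|\}$. For $j=1,\dots,n$, compute
$$y_j=c_t-\frac1j\Big(\frac1T-\sum_{i<j}\langle g_i,y_i-c_t\rangle\Big)\sum_{i<j}g_i,\qquad g_j\in\partial\tilde\ell_t(y_j,z_{t,j}).\tag{4}$$
Put $\bar g=\frac1n\sum_jg_j$. The deployed model and the feedback vector are
$$\theta_t=\frac1n\sum_j\Pi_ty_j,\qquad v_t=\frac{\bar g}{\max\{\gamma,\|\bar g\|\}}\in\mathbb B.\tag{5}$$

### 3.3 Meta-parameter update

The linear part is learned by gradient descent: $o_1=0$, and $o_{t+1}$ is the projection of $o_t-v_t/\sqrt T$ onto $\mathbb B$. The displacement is learned by a leader with a random bias:
$$x_t(\xi)\in\operatorname*{argmin}_{x\in\mathbb R^d}\ -\sum_{t'<t}\langle v_{t'},r_{t'}(x)\rangle+\frac\kappa2\|x-\tau\xi\|^2.\tag{6}$$
As in [1], the update is a bilevel problem with convex lower levels, and we assume an oracle that solves it globally.

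### 3.4 Algorithm statement

**Algorithm 1.** Given $\kappa,\tau,\gamma>0$, repeat for $t=1,\dots,T$:

1. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_T$ and solve (6) for each.
2. Receive task $t$ and set $c_t=o_t-\frac1T\sum_{l=1}^T r_t(x_t(\xi_l))$.
3. Run (4) and deploy $\theta_t$ from (5).
4. Store $v_t$ and compute $o_{t+1}$.

## 4 Theoretical Results

We first study a single task (Section 4.1), then the task sequence (Section 4.2), and finally optimality (Section 4.3).

**Assumption 1** (Constraint qualification). *There is $\mathcal C\in(0,1]$ such that every task has a point $\bar\theta_t\in\mathbb B$ with $G_{i,t}(\bar\theta_t)\le-\mathcal C$ for all $i$.*

**Assumption 2** (Function properties). *The functions $\ell(\cdot,z)$, $\hat F_t$ and $G_{i,t}$ are convex and 1-Lipschitz on $\mathbb R^d$. Each task comes with a compact convex set $V_t\subseteq\mathbb B$ that contains $0$ and all subgradients of $\hat F_t$ and of the $G_{i,t}$. Moreover, $w(V_t)\le W$ for a known $W\ge1$.*

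**Definition 1.** *A loss is a linear-prediction loss if $\ell(\theta,z)$ is a 1-Lipschitz function of $\langle a_z,\theta\rangle$ for a feature $a_z\in\mathbb B$.*

**Remark 1.** One can always take $V_t=\mathbb B$ and $W=\sqrt d$. Suppose instead that $\hat F_t$ and the $G_{i,t}$ are formed by averages and maxima of convex linear-prediction losses, with at most $N$ features in total. The symmetric convex hull of these features then gives $W=\sqrt{2\ln(2N)}$. For $m$ linear constraints and $\hat F_t=0$, we have $N=m$.

From now on, set $\Lambda=4/\mathcal C$, $\mathcal U_t=\Lambda V_t$, $R=5+\Lambda$, and
$$\tau=q^{-1/2},\qquad \kappa=q^{1/4}\sqrt{\Lambda WT},\qquad \gamma=\sqrt{\ln(1+24n^2T^2R^2)/n}.$$
Assumptions 1 and 2 hold throughout Sections 4.1 and 4.2.

### 4.1 Adaptation to a single task

**Proposition 1.** *For $\phi\in\mathbb B$, the solution of (2) is unchanged if the constraint $\theta\in\Theta$ is dropped, and $\mathcal A_t(\phi)=\phi-r_t(\phi)$. For all $x,x'\in\mathbb R^d$,*
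$$\|r_t(x)-r_t(x')\|^2\le\langle r_t(x)-r_t(x'),x-x'\rangle.\tag{7}$$

**Proposition 2.** *Let $c_t$ be independent of the fresh samples of task $t$, with $\|c_t\|\le1+\Lambda$. For every fixed $u\in\mathcal K_t$, the output of (4) and (5) satisfies*
$$\mathbb E[F_t(\theta_t)]-F_t(u)\le\gamma\,\mathbb E\langle v_t,c_t-u\rangle+\frac1{nT}.$$

The proofs are in Appendix A.

### 4.2 Competing with the best meta-parameter

**Proposition 3.** *Let $\bar c_t=o_t-\mathbb E_\xi[r_t(x_t(\xi))]$. For every sequence $v_1,\dots,v_T\in\mathbb B$ and every $\phi\in\mathbb B$,*
$$\sum_{t=1}^T\langle v_t,\bar c_t-\mathcal A_t(\phi)\rangle\le\sqrt T+2q^{1/4}\sqrt{\Lambda WT}.$$

The fourth root comes from (7). The cost of perturbing the leader scales with the width $\sqrt d$ of the parameter ball. By (7), the instability of the leader scales only with the width $\Lambda W$ of the displacements. The regret depends on the geometric mean of the two.

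**Theorem 1.** *For every $\phi\in\mathbb B$ and all $u_t\in\mathcal K_t$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\big(\mathbb E[F_t(\theta_t)]-F_t(u_t)\big)\le\gamma\left(\frac1T\sum_{t=1}^T\|u_t-\mathcal A_t(\phi)\|+\frac{10\,(qW^2)^{1/4}}{\mathcal C\sqrt T}\right).$$

Taking $u_t=\mathcal A_t(\phi)$ compares the algorithm with the population risk of the best meta-parameter. Taking $\lambda=\infty$ and $u_t\in\Theta_t^*$ gives
$$\mathbb E[\bar R_T]\le\gamma\left(\mathcal S^\Pi+\frac{10\,(qW^2)^{1/4}}{\mathcal C\sqrt T}\right).\tag{8}$$
The algorithm does not need to know $\mathcal S^\Pi$. It also needs neither smoothness nor linearly independent constraint gradients.

Algorithm 1 uses the fresh samples before deployment. The next result keeps the protocol of [1], where they serve only for validation, and makes one oracle call per task.

**Theorem 2.** *Let $\ell$ be a linear-prediction loss and let $s=d^{-1/4}\sqrt{(1+\Lambda W)T}$. Choose*
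$$\phi_t\in\operatorname*{argmin}_{\phi\in\mathbb B}\sum_{t'<t}\mathcal L_{t'}(\phi)-s\langle\xi,\phi\rangle.$$
*Then $\mathbb E[\mathrm{Reg}_T]\le2d^{1/4}\sqrt{(1+\Lambda W)T}$.*

For stationary tasks, the dimension-free rate holds for all meta-parameters simultaneously, including those found by a local optimizer.

**Corollary 1.** *Let $\ell$ be a linear-prediction loss. If the tasks, together with their data, are i.i.d. and the losses are integrable, then*
$$\mathbb E\sup_{\phi\in\mathbb B}\Big(\mathbb E[\mathcal L_1(\phi)]-\frac1T\sum_{t=1}^T\mathcal L_t(\phi)\Big)\le\frac{2+4q^{1/4}\sqrt{\Lambda W}}{\sqrt T}.$$

The proofs are in Appendix B.

### 4.3 The minimax rate

Call a polyhedron *admissible* if it is given by at most $m$ affine constraints whose normals lie in $\mathbb B$ and which satisfy Assumption 1 with $\mathcal C=1/2$. For $m\ge3$, put
$$D=\min\{m,\ q,\ \sqrt{q\ln m}\}.$$
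Below, $c_\eta>0$ denotes a constant that depends only on $\eta$.

**Proposition 4.** *For every $\eta\in(0,1)$, there are $B\le T$ admissible polyhedra $\mathcal P_i\subseteq\mathbb R^d$, unit vectors $v^{(i)}$, and a number $\epsilon>0$ with $\epsilon^2B\ge c_\eta D^{1-\eta}$, such that the following holds. For every $b\in\{\pm1\}^B$, some $\phi_b\in\mathbb B$ satisfies*
$$\langle v^{(i)},\Pi_{\mathcal P_i}\phi_b\rangle=\epsilon b_i,\qquad i=1,\dots,B.$$

Consider all task sequences with admissible constraints, $\hat F_t=0$, convex 1-Lipschitz losses, and $\mathcal S^\Pi\le S$. Let $\mathfrak R$ be the infimum, over all learners, of the worst-case expected TAOG on this class.

**Theorem 3.** *Let $d,n,T\ge1$, $m\ge3$, $S\in[0,1]$ and $\eta\in(0,1)$.*

*(i) With $\tilde{\mathcal O}$ hiding only powers of $\ln(2nT)$,*
$$\frac{c_\eta}{\sqrt n}\left(S+\sqrt{\frac{D^{1-\eta}}T}\right)\le\mathfrak R\le\tilde{\mathcal O}\left(\frac1{\sqrt n}\Big(S+\sqrt{\frac DT}\Big)\right).$$
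*The lower bound holds for i.i.d. tasks, even if the learner may violate the constraints.*

*(ii) Every rule that chooses $\phi_t$ before task $t$ has $\mathbb E[\mathrm{Reg}_T]\ge c_\eta\sqrt{D^{1-\eta}T}$ on some sequence with admissible constraints, $\mathcal A_t=\Pi_t$ and linear losses.*

The proofs are in Appendices C and D. Algorithm 1 attains the branches $D=\sqrt{q\ln m}$ and $D=d$. Our learner for the branch $D=m$ takes exponential time.

Any number of affine constraints can be merged into one convex constraint by taking their maximum. Choosing $m\ge e^d$ therefore shows that (8) also has the optimal exponent for general convex constraints, where $W=\sqrt d$, when $T\ge d$.

## 5 Applications

### 5.1 Imitation among obstacles

Let $\theta$ parameterize a trajectory, and let each environment supply a collision-free corridor that is an admissible polyhedron. Suppose the projection of one unknown free-space trajectory is optimal in every corridor. The losses may otherwise vary between environments.

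Then $\mathcal S^\Pi=0$, and (8) gives a TAOG of $\tilde{\mathcal O}(n^{-1/2}T^{-1/4})$ in any dimension. Every deployed trajectory stays in its corridor, and the gap vanishes even with one sample per environment. A bound based on $\mathcal S^*$ stays positive when the corridors separate the optima.

### 5.2 Few-shot classification with robustness

Consider a linear classifier on fixed features. Each task bounds the average, over its training images, of the worst hinge loss among finitely many perturbed copies. Under Assumption 1, Remark 1 and Corollary 1 bound the meta-level generalization error by $\mathcal O((\ln(2N)/T)^{1/4})$ for fixed $\mathcal C$. Here $N$ counts the images and copies in one task. The bound does not depend on the feature dimension.

## 6 Conclusion

Hard constraints make the best meta-parameter harder to learn. For linear predictors, however, the number of tasks grows only like $\sqrt d$, and it never exceeds roughly the square of the unconstrained number. Both exponents are optimal. The factor $D^\eta$ in the lower bound, efficient replacements for the oracle, and non-convex tasks remain open.

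## A Proofs for a Single Task

**Proof of Proposition 1.** Let $\theta$ solve (2) without the constraint $\theta\in\Theta$. By Slater's condition, there are subgradients $u_0,\dots,u_m\in V_t$ at $\theta$ and multipliers $\mu_i\ge0$ with
$$\phi-\theta=u_0/\lambda+y,\qquad y=\sum_{i=1}^m\mu_iu_i,\qquad \mu_iG_{i,t}(\theta)=0.$$
Put $e=\phi-u_0/\lambda-\bar\theta_t$. Then $\|e\|\le3$ and $\theta-\bar\theta_t=e-y$. Convexity gives
$$0\le\mathcal C\sum_i\mu_i\le\sum_i\mu_i\big(G_{i,t}(\theta)-G_{i,t}(\bar\theta_t)\big)\le\langle y,e-y\rangle\le\frac{\|e\|^2}4\le\frac94.$$
Since $\langle y,e-y\rangle\ge0$, we have $\|e-y\|\le\|e\|$. Thus $\|\theta\|\le4$ and $\theta=\mathcal A_t(\phi)$. Also,
$$\phi-\theta\in\Big(1+\frac9{4\mathcal C}\Big)V_t\subseteq\mathcal U_t.$$

By Moreau's decomposition [22], $\phi-\mathcal A_t(\phi)$ minimizes the objective of (3), with $x=\phi$, over all of $\mathbb R^d$. It lies in $\mathcal U_t$, so it equals $r_t(\phi)$. Finally, $r_t$ is the proximal map of a closed proper convex function, and every such map satisfies (7) [22]. ∎

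**Proof of Proposition 2.** The function $\tilde\ell_t(\cdot,z)$ is convex, is 1-Lipschitz, and equals $\ell(\cdot,z)$ on $\mathcal K_t$. Moreover, $\ell(\Pi_ty,z)\le\tilde\ell_t(y,z)$, because $\|\Pi_ty-u'\|\le\|y-u'\|$ for all $u'\in\mathcal K_t$. Since $y_j$ is independent of $z_{t,j}$, convexity gives
$$\mathbb E[F_t(\theta_t)]-F_t(u)\le\mathbb E\,\frac1n\sum_j\langle g_j,y_j-u\rangle.$$

Iteration (4) is the Krichevsky–Trofimov algorithm with initial wealth $1/T$. By [15, Corollary 5], for all $g_1,\dots,g_n\in\mathbb B$ and all $y\in\mathbb R^d$,
$$\sum_j\langle g_j,y_j-c_t-y\rangle\le\frac1T+\|y\|\sqrt{n\ln(1+24n^2T^2\|y\|^2)}.$$
Choose $y=-R\bar g/\|\bar g\|$ if $\|\bar g\|>\gamma$, and $y=0$ otherwise. Then
$$\frac1n\sum_j\langle g_j,y_j-c_t\rangle\le\frac1{nT}-R(\|\bar g\|-\gamma)_+.$$
We also have $\|\bar g-\gamma v_t\|=(\|\bar g\|-\gamma)_+$ and $\|c_t-u\|\le R$, so
$$\langle\bar g,c_t-u\rangle\le\gamma\langle v_t,c_t-u\rangle+R(\|\bar g\|-\gamma)_+.$$
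Adding the last two inequalities completes the proof. ∎

## B Proofs of the Upper Bounds

**Lemma 1.** *Let $X\subseteq\mathbb R^d$ be closed and nonempty. Let $\Phi:X\to\mathbb R$ be continuous, with $\Phi(x)\ge a\|x\|^2-a'$ for some $a,a'>0$. Let $f:X\to\mathbb R$ and $h:X\to\mathbb R^d$ be bounded and continuous, and suppose that*
$$(f(x)-f(x'))^2\le\langle h(x)-h(x'),x-x'\rangle\qquad\text{for all }x,x'\in X.\tag{9}$$
*For $s>0$, put $\mathcal V(\Phi)=\mathbb E\min_{x\in X}\{\Phi(x)-s\langle\xi,x\rangle\}$. Then the minimizer $x(\xi)$ is almost surely unique, and*
$$\mathbb E f(x(\xi))\le\mathcal V(\Phi+f)-\mathcal V(\Phi)+\frac{w(h(X))}{2s}.$$

**Proof.** The minimum is a finite concave function of $\xi$, and each minimizer $x$ gives a supergradient $-sx$. This function is differentiable almost everywhere, which proves uniqueness.

Fix a probability measure $\nu$ with support $X$. For $\beta\ge1$ and $u\in[0,1]$, define the probability measure
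$$\pi(dx)=Z^{-1}\exp\big(-\beta[\Phi(x)+uf(x)-s\langle\xi,x\rangle]\big)\,\nu(dx),$$
and put $\psi(u)=-\beta^{-1}\mathbb E\ln Z$. We have $|\beta^{-1}\ln Z|\le C(1+\|\xi\|^2)$ uniformly in $\beta$ and $u$. The upper bound on $Z$ follows from the growth of $\Phi$, and the lower bound from restricting the integral to a bounded set of positive measure.

Since $f$ is bounded, we may differentiate under the expectation:
$$\psi'(u)=\mathbb E\int f\,d\pi,\qquad\psi''(u)=-\beta\,\mathbb E\operatorname{Var}_\pi(f).$$
Let $\bar h(\xi)=\int h\,d\pi$. Integrating (9) against $\pi\otimes\pi$ gives
$$\operatorname{Var}_\pi(f)\le\sum_{i=1}^d\operatorname{Cov}_\pi(h_i,x_i)=\frac1{\beta s}\operatorname{div}\bar h(\xi).$$
The field $\bar h$ is smooth and bounded, and its divergence is nonnegative. Gaussian integration by parts is therefore justified by a cutoff and monotone convergence. It yields
$$\mathbb E\operatorname{div}\bar h(\xi)=\mathbb E\langle\xi,\bar h(\xi)\rangle\le w(h(X)).$$
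Hence $\psi''\ge-w(h(X))/s$, and Taylor's formula gives
$$\psi'(0)\le\psi(1)-\psi(0)+\frac{w(h(X))}{2s}.$$

Now let $\beta\to\infty$. By continuity, coercivity and full support, $-\beta^{-1}\ln Z$ tends to the minimum of the bracketed function. At $u=0$, the measure $\pi$ concentrates at $x(\xi)$ almost surely. Dominated convergence finishes the proof. ∎

**Proof of Proposition 3.** Put $f_t=-\langle v_t,r_t\rangle$. By Proposition 1,
$$\langle v_t,\bar c_t-\mathcal A_t(\phi)\rangle=\langle v_t,o_t-\phi\rangle+\mathbb Ef_t(x_t(\xi))-f_t(\phi).$$
The first terms sum to at most $\sqrt T$, by telescoping
$$\|o_{t+1}-\phi\|^2\le\|o_t-\phi\|^2-\frac2{\sqrt T}\langle v_t,o_t-\phi\rangle+\frac1T.$$

By (7), the pair $(f_t,r_t)$ satisfies (9) on $\mathbb R^d$, and the range of $r_t$ has width at most $\Lambda W$. Apply Lemma 1 with $\Phi=\sum_{t'<t}f_{t'}+\frac\kappa2\|\cdot\|^2$ and $s=\kappa\tau$. Summing over $t$ gives
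$$\sum_t\mathbb Ef_t(x_t(\xi))\le\mathbb E\min_x\Big\{\sum_tf_t(x)+\frac\kappa2\|x-\tau\xi\|^2\Big\}+\frac{T\Lambda W}{2\kappa\tau}.$$
The last term equals $\kappa/2$. It remains to bound the expected minimum by $\sum_tf_t(\phi)+3\kappa/2$.

If $q=d$, substitute $x=\phi$. The expected penalty is at most $\frac\kappa2(1+\tau^2d)=\kappa$.

If $q=T$, substitute $x=\phi+\tau\xi$. The penalty is at most $\kappa/2$. By (7) and $\mathbb E\langle r_t(\phi),\xi\rangle=0$,
$$\mathbb E\big(f_t(\phi+\tau\xi)-f_t(\phi)\big)^2\le\tau\,\mathbb E\langle r_t(\phi+\tau\xi),\xi\rangle\le\tau\Lambda W.$$
The shift therefore costs at most $T\sqrt{\tau\Lambda W}=\kappa$. ∎

**Proof of Theorem 1.** Given the past, step 2 of Algorithm 1 averages $T$ i.i.d. vectors of norm at most $\Lambda$. Thus $\|c_t\|\le1+\Lambda$ and $\mathbb E\|c_t-\bar c_t\|\le\Lambda/\sqrt T$. Moreover,
$$\langle v_t,c_t-u_t\rangle\le\|c_t-\bar c_t\|+\langle v_t,\bar c_t-\mathcal A_t(\phi)\rangle+\|\mathcal A_t(\phi)-u_t\|.$$
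Proposition 3 holds for every sequence, so it applies to the realized vectors $v_t$. Combine it with Proposition 2 and $1/(nT)\le\gamma/\sqrt T$. The resulting coefficient of $\gamma/\sqrt T$ is at most
$$2+\Lambda+2q^{1/4}\sqrt{\Lambda W}\le\tfrac52\Lambda(qW^2)^{1/4},$$
where we used $\Lambda\ge4$ and $q,W\ge1$. ∎

**Proof of Theorem 2.** Condition on all samples. Let $\Sigma_t=\frac1n\sum_ja_{z_{t,j}}a_{z_{t,j}}^\top$, whose trace is at most one. For $\phi,\phi'\in\mathbb B$, write $\Delta=\phi-\phi'$ and $\Delta_r=r_t(\phi)-r_t(\phi')$. Jensen's inequality and (7) give
$$(\mathcal L_t(\phi)-\mathcal L_t(\phi'))^2\le\langle\Sigma_t(\Delta-\Delta_r),\Delta-\Delta_r\rangle\le2\langle\Sigma_t\Delta,\Delta\rangle+2\langle\Delta_r,\Delta\rangle.$$
So (9) holds on $\mathbb B$ with $h(\phi)=2\Sigma_t\phi+2r_t(\phi)$. Since $\mathbb E\|\Sigma_t\xi\|\le1$, we have $w(h(\mathbb B))\le2+2\Lambda W$.

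Apply Lemma 1 with $\Phi=\sum_{t'<t}\mathcal L_{t'}$ and sum over $t$. We have $\mathcal V(0)\ge-s\sqrt d$ and $\mathcal V(\sum_t\mathcal L_t)\le\min_{\mathbb B}\sum_t\mathcal L_t$. Hence
$$\mathbb E[\mathrm{Reg}_T]\le s\sqrt d+T(1+\Lambda W)/s,$$
which is the stated bound. ∎

**Proof of Corollary 1.** Let $\sigma_t$ be independent uniform signs. Apply symmetrization, move the average over $j$ outside the supremum, and use the scalar contraction inequality [24]. The left side is then at most
$$\frac2{nT}\sum_{j=1}^n\mathbb E\sup_{\phi\in\mathbb B}\sum_t\sigma_t\langle a_{z_{t,j}},\mathcal A_t(\phi)\rangle.$$
Fix $j$ and the data, and apply Proposition 3 with $v_t=-\sigma_ta_{z_{t,j}}$. The vector $\bar c_t$ depends only on earlier signs, so $\mathbb E\langle v_t,\bar c_t\rangle=0$. Each expected supremum is therefore at most $\sqrt T+2q^{1/4}\sqrt{\Lambda WT}$. ∎

## C Proof of Proposition 4

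We first build a projection that evaluates a look-up table. We then run many copies on orthogonal subspaces, and use a code to make all copies output the same bit.

### C.1 Look-up tables by projection

**Lemma 2.** *Let $X$ be a finite subset of the unit ball of $\mathbb R^k$, with labels $\chi:X\to\{\pm1\}$. Suppose that points with different labels are at distance at least $\rho\in(0,2]$. Let $E_1,\dots,E_M$ be $(k+2)\times d$ matrices whose rows, together with a vector $e_0$, are orthonormal. Put $a=1/(2M)$.*

*Then there are a unit vector $v$ and a polyhedron $\mathcal P$, admissible when $m\ge M|X|+1$, with the following property. Suppose that $\langle e_0,\phi\rangle=-1/2$ and $E_l\phi=a(x_l,1,0)$ for all $l$, where the points $x_l\in X$ all have the label $b$. Then*
$$\langle v,\Pi_{\mathcal P}\phi\rangle=\frac{\rho\,b}{16\sqrt M}.$$

**Proof.** Put $\delta=\rho/8\le1/4$. For $x\in X$, define
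$$e_x=\frac{(x,1)}{\|(x,1)\|},\qquad P_x=(e_x/2,\ \delta\chi(x)),\qquad u_x=(x,1,0)-P_x.$$
Then $u_x=(\alpha_xe_x,-\delta\chi(x))$ with $\alpha_x\in[\frac12,\sqrt2-\frac12]$. Hence $\|u_x\|\le1$ and $\langle u_x,P_x\rangle=\alpha_x/2-\delta^2\ge0$.

We claim that for all $x,x'\in X$,
$$\langle u_x,P_{x'}-P_x\rangle=-\frac{\alpha_x}4\|e_x-e_{x'}\|^2+\delta^2(1-\chi(x)\chi(x'))\le0.\tag{10}$$
The inequality is clear for equal labels. For different labels, Lagrange's identity shows that the parallelogram spanned by $(x,1)$ and $(x',1)$ has area at least $\|x-x'\|\ge\rho$. Its sides have length at most $\sqrt2$, so the sine of its angle is at least $\rho/2$. Thus $\|e_x-e_{x'}\|\ge\rho/2$, and the expression is at most $-\rho^2/32+2\delta^2=0$.

Define $\mathcal P$ by the constraint $-\langle e_0,\theta\rangle\le0$ together with
$$\tfrac1{\sqrt2}\big(\langle u_x,E_l\theta-aP_x\rangle-\langle e_0,\theta\rangle\big)\le0\qquad(x\in X,\ 1\le l\le M).$$
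All normals lie in $\mathbb B$, and $e_0$ is a Slater point with margin at least $1/2$.

For $\phi$ as in the statement, put $\theta=\phi-a\sum_lE_l^\top u_{x_l}+e_0/2$. Then $E_l\theta=aP_{x_l}$ and $\langle e_0,\theta\rangle=0$. By (10), $\theta\in\mathcal P$, and the constraints indexed by $(x_l,l)$ are tight. Since $Ma=1/2$,
$$\phi-\theta=a\sum_l(E_l^\top u_{x_l}-e_0).$$
This is a nonnegative combination of tight normals, so $\theta=\Pi_{\mathcal P}\phi$.

Let $v$ be the sum of the last rows of the $E_l$, divided by $\sqrt M$. Then $\langle v,\theta\rangle=\sqrt M\,a\delta b$, as required. ∎

### C.2 Decoding along lines

For each $k\ge1$, there is an encoding $\mathrm{Enc}:\{\pm1\}^{k'}\to\{0,1\}^k$ with $k/12\le k'\le k$ whose words differ pairwise in at least $k/4$ positions. Indeed, greedy packing and Hoeffding's inequality give at least $\max\{2,e^{k/8}\}$ such words.

**Lemma 3.** *Let $p$ be prime and let $j,k\ge1$. A family with the sign property of Proposition 4 exists in dimension at most $4p^{2j+1}k$, with at most $p^{j+2k}+1$ constraints per polyhedron, and with*
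$$B\le p^{2j+1}k,\qquad\epsilon^2B\ge c_jp^{j-3}k.$$
*Here $c_j>0$ depends only on $j$.*

**Proof.** Put $L=2j+1$, $M=p^j$ and $a=1/(2M)$. Fix $I\subseteq\mathbb F_p$ of size $\lceil(p-1)/L\rceil\ge p/(2L)$. The message bits are indexed by $(y,i)\in I^L\times\{1,\dots,k'\}$, so $B=|I|^Lk'$.

*Encoding.* Given a message $b$, interpolate a polynomial map $Q:\mathbb F_p^L\to\mathbb F_p^k$, with individual degrees less than $|I|$, such that $Q(y)=\mathrm{Enc}(b_{y,\cdot})$ on $I^L$. Its total degree is at most $L(|I|-1)\le p-2$. A univariate polynomial of degree at most $p-2$ sums to zero over $\mathbb F_p$. Hence, for every line $\Gamma$ through $y$,
$$\sum_{y'\in\Gamma\setminus\{y\}}Q(y')\equiv-Q(y)\pmod p.\tag{11}$$

Regard the entries of $Q$ as integers in $\{0,\dots,p-1\}$, and put $\alpha=a\sqrt{p-1}/(p^2\sqrt k)$. The vector $\phi_b$ consists of:

- one block $\alpha Q(y')\in\mathbb R^k$ for each $y'\in\mathbb F_p^L$;
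- $M$ coordinates equal to $a$;
- $M$ coordinates equal to $0$;
- one coordinate equal to $-1/2$, whose basis vector is $e_0$.

Its dimension is $p^Lk+2M+1\le4p^Lk$. Its squared norm is at most $p^Lk\alpha^2p^2+Ma^2+\frac14\le\frac34$.

*Decoding.* Fix $(y,i)$. There are $(p^L-1)/(p-1)\ge M$ lines through $y$. Choose $M$ of them, $\Gamma_1,\dots,\Gamma_M$. They are disjoint apart from $y$.

The first $k$ rows of $E_l$ sum the blocks on $\Gamma_l\setminus\{y\}$ and divide by $\sqrt{p-1}$. Its last two rows read the $l$-th coordinates of the second and third groups. All these rows, together with $e_0$, are orthonormal.

Let $X$ consist of the vectors $\sigma/(p^2\sqrt k)$ for which $\sigma\in\{0,\dots,p^2-1\}^k$ and $-\sigma\bmod p$ is a word of $\mathrm{Enc}$. Label each vector by the $i$-th message bit of that word. Then $X$ lies in the unit ball and $|X|\le p^{2k}$. If two labels differ, the integer vectors differ in at least $k/4$ positions. We may therefore take $\rho=1/(2p^2)$.

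By (11) and the choice of $\alpha$, we have $E_l\phi_b=a(x_l,1,0)$, where $x_l\in X$ has label $b_{y,i}$. Lemma 2 gives a polyhedron and a direction, both independent of $b$, with $\epsilon=1/(32p^2\sqrt M)$. Finally,
$$\epsilon^2B\ge\frac{p^Lk}{12\cdot32^2\,(2L)^L\,p^{j+4}}=c_jp^{j-3}k.\qquad∎$$

### C.3 Choice of parameters

Choose $j\ge4$ with $8/(j+4)\le\eta$. The constant $c_j$ may change from line to line. Put $k_0=\max\{1,D^2/q\}$ and $Y=D/k_0$. The definition of $D$ gives
$$k_0\le\min\{q,\ln m\},\qquad1\le Y\le D\le m,\qquad Y^2k_0\le q.$$
A construction in a smaller dimension can be padded with zeros.

*Case $Y\ge2^{j+4}$.* By Bertrand's postulate, there is a prime $p$ with $p^{j+4}\le Y<(2p)^{j+4}$. Apply Lemma 3 with
$$k=\left\lceil\frac{k_0}{2(j+4)\ln p}\right\rceil\le k_0.$$
Both the dimension and $B$ are at most $4p^{2j+1}k_0\le Y^2k_0\le q$. Since $p^{2k}\le p^2m^{1/(j+4)}$ and $p\le m^{1/(j+4)}$, the number of constraints is at most $p^{j+3}m^{1/(j+4)}\le m$. Moreover,
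$$\epsilon^2B\ge c_jp^{j-4}k_0\ge c_jDY^{-8/(j+4)}\ge c_jD^{1-\eta}.$$

*Case $Y<2^{j+4}$.* It suffices to achieve $\epsilon^2B\ge ck_0$ for an absolute constant $c>0$.

If $k_0\ge4$, put $k=\lfloor k_0/4\rfloor$ and
$$\phi_b=\tfrac12\big(\mathrm{Enc}(b)/\sqrt k,\ 1,\ 0,\ -1\big)\in\mathbb B.$$
For each message bit, apply Lemma 2 to the normalized words with $M=1$ and $\rho=1/2$. This gives $\epsilon=1/32$ and $B=k'\le q$, in dimension $k+3\le q$, with at most $2^k+1\le m$ constraints.

If $k_0<4$, use no constraints, a unit vector $v^{(1)}$, and $\phi_b=bv^{(1)}$. Then $B=\epsilon=1$. ∎

## D Proof of Theorem 3

### D.1 Lower bound in (i)

Take the family of Proposition 4 and put $\zeta=\frac14\sqrt{B/(nT)}\le\frac14$. Draw $b$ uniformly from $\{\pm1\}^B$, and draw indices $i_1,\dots,i_T$ independently and uniformly.

Task $t$ has the constraints of $\mathcal P_{i_t}$ and the loss $|\langle v^{(i_t)},\theta\rangle-\epsilon z|$, where $z\in\{\pm1\}$ has mean $\zeta b_{i_t}$. The triangle inequality gives, for every $\theta\in\mathbb R^d$,
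$$F_t(\theta)\ge(1-\zeta)\epsilon+\zeta\,|\langle v^{(i_t)},\theta\rangle-\epsilon b_{i_t}|.\tag{12}$$
By Propositions 1 and 4, $\Pi_t\phi_b$ attains the value $(1-\zeta)\epsilon$. It is therefore optimal, and $\mathcal S^\Pi=0$.

Fix $t$. Condition on the indices and on all bits other than $b_{i_t}$. Let $N_t$ count the rounds $t'\le t$ with $i_{t'}=i_t$. The two values of $b_{i_t}$ induce laws of the observations whose Kullback–Leibler divergence is
$$nN_t\,\zeta\ln\frac{1+\zeta}{1-\zeta}\le\frac83nN_t\zeta^2.$$
We have $\mathbb EN_t=1+(t-1)/B\le2T/B$. By the inequalities of Pinsker and Jensen, the total variation distance $\mathrm{TV}$ between these laws has mean at most $1/\sqrt6<1/2$.

Since $|u-\epsilon|+|u+\epsilon|\ge2\epsilon$ for all real $u$, every learner satisfies
$$\mathbb E|\langle v^{(i_t)},\theta_t\rangle-\epsilon b_{i_t}|\ge\epsilon(1-\mathbb E[\mathrm{TV}])\ge\epsilon/2.$$
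By (12), $\mathbb E[\bar R_T]\ge\frac18\sqrt{\epsilon^2B/(nT)}$. This holds for some fixed $b$, and for fixed $b$ the tasks are i.i.d.

For the term in $S$, use unconstrained tasks with one fixed direction and a fresh uniform bit in every round. Take $\epsilon=S$ and $\zeta=1/(4\sqrt n)$. The choice $\phi=0$ shows that $\mathcal S^\Pi\le S$. The same argument with $N_t=1$ gives $\mathbb E[\bar R_T]\ge S/(8\sqrt n)$. The larger of the two bounds is at least half their sum.

### D.2 Lower bound in (ii)

Present each $\mathcal P_i$ in $\lfloor T/B\rfloor$ rounds. In each such round, all samples have the loss $\sigma_t\langle v^{(i)},\theta\rangle$, where the $\sigma_t$ are independent uniform signs. Use zero loss in the remaining rounds.

The learner's expected loss is zero, because $\phi_t$ is independent of $\sigma_t$. Choose $b_i$ opposite in sign to the sum of the signs attached to $\mathcal P_i$. By Khintchine's inequality, the expected loss of $\phi_b$ is at most
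$$-\epsilon B\sqrt{\lfloor T/B\rfloor/2}\le-\tfrac12\sqrt{\epsilon^2BT}.$$

### D.3 Upper bound in (i)

Inequality (8) with $W=\sqrt{2\ln(2m)}$ covers $D=\sqrt{q\ln m}$. With $W=\sqrt d$, it covers $D=d$. For $D=T$, apply Proposition 2 with $c_t=0$.

It remains to treat $D=m$. By Proposition 2, it suffices to construct starting points with $\|c_t\|\le5$ such that, for every $\phi\in\mathbb B$ and all feedback vectors,
$$\sum_t\langle v_t,c_t-\Pi_t\phi\rangle\le\tilde{\mathcal O}(\sqrt{mT}).\tag{13}$$
We combine the experts construction of [20] with chaining, as in [21].

Let $\mathcal P_t$ be the polyhedron of task $t$, and put $\varrho_t(x)=x-\Pi_{\mathcal P_t}x$. Let $J_t$ be the orthogonal projector onto the span of its normals. The map $\varrho_t$ is nonexpansive and depends only on $J_tx$. Also $\|\varrho_t(0)\|\le1$. Fix a 1-net of the unit sphere of this span, with at most $3^m$ points.

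*Experts.* Let $\delta_l=2^{-l}$ for $0\le l\le\lceil\log_2T\rceil$. Given $\phi\in\mathbb B$ and a scale $l$, start from $x=0$. At round $t$, while $\|J_t(\phi-x)\|>\delta_l$, choose a net point $e$ with $\langle e,\phi-x\rangle\ge\delta_l/2$ and add $\delta_le/2$ to $x$. Call the resulting point $x_t^l$. Then
$$\|\varrho_t(x_t^l)-\varrho_t(\phi)\|\le\delta_l,\qquad x_t^0=0.$$

Each update reduces $\|\phi-x\|^2$ by at least $\delta_l^2/4$, so there are at most $4/\delta_l^2$ updates in total. Define an expert at scale $l$ to be a list of at most that many pairs, each consisting of a round and a net index. Invalid indices are ignored. Its path can be computed online without knowing $\phi$. There are at most $(T3^m+1)^{4/\delta_l^2}$ experts, and one of them follows $x_t^l$.

*Aggregation.* For each $l\ge1$, run exponential weights over pairs of experts at scales $l$ and $l-1$. A pair predicts the difference of its two values of $\varrho_t$, projected onto $3\delta_l\mathbb B$. Its loss is the inner product of this prediction with $-v_t$. The projection has no effect on the pair that follows $x_t^l$ and $x_t^{l-1}$.

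Exponential weights over $K$ experts, with losses bounded in absolute value by $A$, has regret $\mathcal O(A\sqrt{T\ln K})$ [23]. Each scale therefore has regret $\mathcal O(\sqrt{T(m+\ln T)})$.

Let $\Delta_t^l$ be the weighted prediction at scale $l$, and set
$$c_t=o_t-\varrho_t(0)-\sum_{l\ge1}\Delta_t^l.$$
Then $\|c_t\|\le5$. By Proposition 1, $\Pi_t\phi=\phi-\varrho_t(\phi)$. The comparator's differences telescope to $\varrho_t(\phi)-\varrho_t(0)$, with error at most $1/T$ in each round. Adding the regrets over the scales and the bound $\sqrt T$ for $o_t$ proves (13). ∎
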